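# Distributed Prediction with Expert Advice Using a Near-Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $K$ experts by $M$ agents connected to a central server. In each of $T$ rounds one agent must follow an expert, and only that agent sees the rewards. An oblivious adversary chooses the rewards and the order of the agents. Kanade, Liu and Radunović asked for the trade-off between regret and communication in this model. We determine it up to logarithmic factors, counting every transmitted bit: regret $R$ costs $\widetilde\Theta(\sqrt{MT}+KMT/R^2)$ bits, for every $R$ between $\sqrt{(T/2)\ln K}+6$ and a constant times $\sqrt{MT}$. In particular, $\widetilde O(\sqrt{MT}+KM)$ bits suffice to match the regret bound of centralized exponential weights up to an additive constant. We also apply the protocol to online classification with any class of finite Littlestone dimension.

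## I. Introduction

Prediction with expert advice is a basic model of sequential decision making, with uses in model selection, advertising and portfolio choice [1]. A learner repeatedly follows one of $K$ experts and competes with the best of them in hindsight. Exponential weights guarantees regret $\sqrt{(T/2)\ln K}$ over $T$ rounds, with no statistical assumption on the rewards.

In a large system the decisions are spread over $M$ agents, and each agent sees only the rounds that it serves. Forwarding every observation recovers the centralized regret, at the cost of $KT$ transmitted numbers. Learning separately costs nothing, but multiplies the regret by $\sqrt M$. Kanade, Liu and Radunović [2] asked for the worst-case trade-off between these extremes. They also singled out the problem of beating separate learning with communication of the form $T^{1-\delta}f(M)$.

Our goal is to answer these questions with the correct dependence on all of $M$, $T$ and $K$. The number of experts is the main obstacle. We show that $\Omega(\sqrt{MT})$ messages are necessary, so a protocol whose messages are reward vectors sends $\Omega(K\sqrt{MT})$ numbers. To do better, the server must notice whenever some expert starts to catch up, while almost never hearing about most experts.

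We overcome this by changing the experts. Each agent privately replaces them by *surrogates*. A surrogate earns essentially as much as the expert it replaces, yet the difference between any two surrogates fluctuates no more than a random walk. This makes all $K$ surrogates cheap to track coarsely. Accurate information is then needed only for a list of logarithmic size.

Our contributions are as follows.

- We give a protocol with regret $R+6$ and $\widetilde O(\sqrt{MT}+KMT/R^2)$ bits of communication, for every $R\ge\sqrt{(T/2)\ln K}$.
- We prove that both terms are necessary, up to logarithmic factors, whenever $R\le\sqrt{MT}/400$.
- We show that any class of fixed Littlestone dimension can be learned at nearly the centralized rate with $\widetilde O(\sqrt{MT}+\mathrm{poly}(M))$ communication.

Section II defines the problem and Section III reviews earlier work. Section IV gives the protocol and its analysis. Section V proves the lower bound, Section VI treats classification, and Section VII concludes.

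## II. Problem Setting and Notations

### A. Notations

We write $[N]=\{1,\dots,N\}$. Throughout, $K\ge2$, $2\le M\le T$, and
$$\Lambda=\ln(2KT^4),\qquad R_0=\sqrt{(T/2)\ln K}.$$
Note that $1+\log_2T\le\Lambda$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\Lambda$. We identify an expert with the point mass on it. Entropies are in nats.

### B. Problem Setting: Distributed Experts

In round $t$, one agent $i_t\in[M]$ is active. It selects an expert $a_t\in[K]$, earns $g_t(a_t)$, and observes the whole vector $g_t\in[0,1]^K$. This is the site prediction model of [2], from which we take the following assumptions.

**Assumption 1.** The sequence $(i_t,g_t)_{t\le T}$ is fixed before the protocol tosses its coins.

**Assumption 2.** All nodes know $K$, $M$, $T$ and the current round number. Messages have no delay.

A message is a nonempty bit string sent between the server and one agent, so a broadcast is charged $M$ times. Messages may be exchanged both before and after the selection. A node acts only when a round begins, when it observes rewards, or when it receives a message. It has no clock finer than the round number.

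The regret is
$$\mathcal R(T)=\max_{j\in[K]}\sum_{t=1}^Tg_t(j)-\mathbb E\sum_{t=1}^Tg_t(a_t).$$
The communication cost is the expected total number of bits sent. Bounds on both quantities must hold for every input sequence.

## III. Related Work

The closest work is [2]. For $T\ge2M^{2.3}$ and $\epsilon\in(0,1/5)$, it obtains regret $O(\log K\sqrt{M^{5(1+\epsilon)/6}T})$ with $O(T/M^\epsilon)$ messages. It treats $K$ as small and lets a message hold $K$ real numbers. We use one of its ideas: a randomly chosen block of full communication can earn negative regret, which pays for errors elsewhere.

Jia et al. [3] and Woodruff and Zhou [4] study a model in which the server predicts and each round's loss is aggregated over all agents. For sums, [3] uses $\widetilde O(KT^2/R^2+MT)$ communication in our notation, which is $\widetilde O((K+M)T)$ at the centralized regret. The lower bound in [3] restricts the agents' memory, which we do not.

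Randomized distributed counters [5] track one cumulative reward to accuracy $\Delta$ with about $\sqrt MT/\Delta$ messages. Counting on random non-monotone streams was studied in [6]. Our tracker uses familiar sampling and dyadic techniques. Its cost of $\widetilde O(MT/\Delta^2)$ per expert comes from the regularity that the surrogates create on adversarial data.

The other tools are also classical. We use Prod [7] with multiple learning rates [8] and a prior concentrated on a baseline [9], [10]. Interval guarantees come from sleeping experts [11], [12], and coupling several learners by a fixed point follows Blum and Mansour [11]. Perturbed leaders are analyzed in [13], and Gumbel perturbations in [14]. Our lower bound adapts the hidden-coordinate problem of Shamir [15] and the information arguments of Braverman et al. [16].

## IV. Distributed Perturbed Leader with Surrogate Experts

### A. Proposed Algorithm and Guarantee

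Fix a target $R\ge R_0$ and set
$$\theta=1400\Lambda^{3/2}\sqrt{M/T},\qquad Q=\Big\lceil\frac{640\ln K}{\theta}\Big\rceil,\qquad \Delta=\frac{R}{160\ln K}.$$
We describe the protocol for $\theta\le1$. The short-horizon case $\theta>1$ is handled in the proof of Theorem 1.

**Prod.** This subroutine combines one *baseline* and at most $KT^2$ *challengers*. Each participant $e$ has a rate $\beta_e\in(0,1/2]$ and a weight $w_e$. The baseline has rate $1/T$ and is always awake, while challengers may sleep. Each challenger starts with weight $\exp(-\Lambda)$, and the baseline receives the rest of a unit total weight. In each round, every awake participant proposes a distribution $q_e$ on $[K]$, and Prod plays
$$p=\frac{\sum_{e\text{ awake}}\beta_ew_eq_e}{\sum_{e\text{ awake}}\beta_ew_e}.\tag{1}$$
On seeing the reward vector $g$, it multiplies each awake weight by $1+\beta_e\langle q_e-p,g\rangle$.

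**Surrogates.** Each agent runs $K$ copies of Prod on its own rounds. Let $q_{t,j}$ be the distribution played by copy $j$ of the active agent. The baseline of copy $j$ proposes expert $j$. Copy $j$ also has a challenger $(j',I)$ for every $j'\in[K]$ and every interval $I\subseteq[T]$ of local round numbers. This challenger is awake on $I$, has rate $\min\{1/2,\sqrt{\Lambda/|I|}\}$, and proposes $q_{t,j'}$.

The definition is circular but has a unique solution. Indeed, (1) takes the form
$$q_{t,j}=\alpha_j\delta_j+\sum_{j'}\alpha_{jj'}q_{t,j'},$$
where $\delta_j$ is the point mass on $j$. The coefficients are determined by the past, are nonnegative, sum to one, and satisfy $\alpha_j>0$. The right side is therefore a contraction on $K$-tuples of distributions.

To *follow surrogate $j$* means to draw $a_t$ from $q_{t,j}$. Let $h_t(j)$ be $\langle q_{t,j},g_t\rangle$ rounded down to a multiple of $1/T$. The sequence $(h_t)$ is a deterministic function of the input.

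**Tracker.** The server maintains an estimate $\widehat X_t$ of
$$X_t(j)=\sum_{v\le t}\big(h_v(j)-h_v(1)\big).$$
An agent that has served $s$ rounds splits them into consecutive *segments*, longest first, whose lengths are the powers of two in the binary expansion of $s$. Each new round creates one segment, which absorbs the shorter ones.

When a segment $I$ with $|I|\ge\Delta^2/(72M^2\Lambda)$ is created, the agent reports it independently with probability
$$\pi_I=\min\{1,\ 120M\Lambda^3|I|/\Delta^2\}.$$
A report contains $|I|$ and the vector $x_I(j)=\sum_{v\in I}(h_v(j)-h_v(1))$. When a reported segment is absorbed, the agent cancels it. The estimate $\widehat X_t$ is the sum of $x_I/\pi_I$ over the reports not yet cancelled.

**Scores and lists.** The protocol runs in phases $r=0,\dots,r^\star$, where $r^\star$ is the least $r\ge0$ with $2^rR\ge\sqrt MR_0$. Thus $r^\star\le\lceil\frac12\log_2M\rceil$. For a phase $r<r^\star$ that starts after round $t_0$, let
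$$U=\frac{2^rR}{40\ln K},\qquad A=20U,\qquad W=\theta U.$$
Since $R\ge R_0$ and $\theta\le1$, we have
$$24\Lambda\sqrt M\le W\le U,\qquad 4\Delta\le U.\tag{2}$$
The server draws fresh independent standard Gumbel variables $Z(j)$. Define the *score*, the *leader* and the *lag* by
$$S_t(j)=AZ(j)+\sum_{t_0<v\le t}h_v(j),\qquad \ell_t=\arg\max_jS_t(j),\qquad D_t(j)=S_t(\ell_t)-S_t(j).$$
Ties have probability zero. The server computes estimated lags $\widehat D_t(j)$ in the same way from the scores $AZ(j)+\widehat X_t(j)-\widehat X_{t_0}(j)$. Its *list* is
$$L_t=\{j:\widehat D_t(j)\le6U\},$$
truncated if necessary to the $\lceil2\Lambda\rceil$ experts with the smallest estimated lags.

---

**Algorithm 1: Distributed perturbed leader with surrogate experts**

The surrogates and the tracker run throughout, and everything stops after round $T$. The server announces each new phase. A phase $r<r^\star$ consists of *epochs*, and it ends once $Q$ of them have ended in an alarm. An epoch starting after round $t$ proceeds as follows.

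1. **Synchronization.** The server broadcasts $L=L_t$. Every agent returns its total surrogate rewards since $t_0$ for the members of $L$. The server finds the member $\ell$ with the highest score and its margin $\gamma$ over the other members, capped at $U$. If $|L|=1$, then $\gamma=U$.

2. **Schedule.** The *level* $m$ is the largest power of two with $mW\le\max\{\gamma,W\}$. The *deadline* is the smallest multiple of $mM$ exceeding $t$. The $mM$ rounds ending at the deadline are cut into $m$ blocks of length $M$. One block, chosen uniformly at random, is *live*; it may lie in the past. The server broadcasts $\ell$, $m$ and the live block.

3. **In each round $v$ of the epoch:**
   - Outside the live block, the active agent follows surrogate $\ell$.
   - Inside the live block, the server runs a copy of Prod, new for this epoch, on the rewards $h_v$. The baseline proposes $\ell$ if $m\ge2$, and the member of $L$ with the highest score $S_{v-1}$ if $m=1$. Challenger $(j,s)\in[K]\times[T]$ proposes $j$, has rate $1/(2\sqrt M)$, and is awake if $v\ge s$ and $j\in L\cup L_{v-1}$. The agent requests $L_{v-1}$ and an index drawn from (1). It follows that surrogate and returns $h_v$ restricted to $L\cup L_{v-1}$.
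   - If $m\ge2$, then independently with probability $1/m$ the agent sends $h_v$ restricted to $L$ as a *sample*. Let $\widehat Y_v(j)$ be $m$ times the sum of $h(j)-h(\ell)$ over the samples of this epoch.

4. **Termination.** The epoch ends in an *alarm* after round $v$ if either of the following holds.
   - (A1) $m\ge2$ and $\widehat Y_v(j)\ge mW/2$ for some $j\in L$.
   - (A2) $\widehat D_v(j)\le2U$ for some $j\notin L$.

   Without an alarm, it ends at the deadline.

In phase $r^\star$, each agent separately runs exponential weights on the surrogates, with rate $\sqrt{8M\ln K/T}$.

---

When $m=1$, every round of the epoch is live, so the server knows the scores on $L$ that step 3 requires.

**Theorem 1.** *For every $R\ge R_0$, there is a protocol with private coins whose regret satisfies $\mathcal R(T)\le R+6$ and whose communication cost is*
$$O\Big(\Lambda^7\Big(\sqrt{MT}+\frac{KMT}{R^2}\Big)\Big).$$

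*Proof.* See Section IV-B. ∎

Only the tracker sends $K$-dimensional vectors. At $R=R_0$ it sends polylogarithmically many per agent on average, however long the horizon is.

### B. Regret and Communication Analysis

We first analyze the components of the protocol. Theorem 1 then follows from Theorem 9, which bounds the regret, and Theorem 10, which counts the epochs. We use the following known results.

**Proposition 2.**

1. *Exponential weights with rate $\eta$ has regret at most $\ln K/\eta+\eta s/8$ over $s$ rounds [1, Theorem 2.2].*
2. *If each reward vector is revealed independently with probability $p$, the label-efficient forecaster has expected regret at most $\sqrt{2T\ln K/p}$ [17].*
3. *(Bernstein) A sum of independent centered variables, bounded by $b$ in absolute value and with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2bx/3))$.*

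**Lemma 3.** *After any $s\le T$ rounds, the regret of Prod against its baseline is at most $2s/T$. Its regret against a challenger $e$, summed over the $s_e$ rounds in which $e$ was awake, is at most $\Lambda/\beta_e+\beta_es_e$.*

*Proof.* By (1), the update preserves the total weight. Weights stay positive, so none exceeds one. Let $w_e^0$ be the initial weight, and write $z=\langle q_e-p,g\rangle$ in each awake round. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$0\ge\ln w^0_e+\beta_e\sum z-\beta_e^2s_e.$$
This proves the claim for challengers. The baseline has $w_e^0\ge1-1/(2T^2)$, so $\ln(1/w_e^0)\le1/T^2$. Its regret is at most $1/T+s/T\le2s/T$ for $s\ge1$, and it is zero for $s=0$. ∎

The next lemma is the reason that $K$ does not multiply $\sqrt{MT}$.

**Lemma 4.** *For every $j$, $\sum_th_t(j)\ge\sum_tg_t(j)-3$. Moreover, if $I$ is a set of consecutive rounds of one agent, then for all $j,j'$,*
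$$\Big|\sum_{t\in I}\big(h_t(j)-h_t(j')\big)\Big|\le3\sqrt{\Lambda|I|}.\tag{3}$$

*Proof.* Apply the baseline bound of Lemma 3 to copy $j$ at every agent. The bounds sum to $2$, and rounding costs at most $1$ more.

For (3), the challenger $(j',I)$ of copy $j$ gives
$$\sum_{t\in I}\langle q_{t,j'}-q_{t,j},g_t\rangle\le2\sqrt{\Lambda|I|}$$
when $|I|\ge4\Lambda$. When $|I|<4\Lambda$, the same inequality holds because the left side is at most $|I|$. Exchanging $j$ and $j'$ gives the opposite inequality. Rounding changes the sum by at most $1\le\sqrt{\Lambda|I|}$. ∎

**Lemma 5.** *With probability at least $1-T^{-3}$, we have $|\widehat X_t(j)-X_t(j)|\le\Delta$ for all $t,j$. The tracker sends $O(\Lambda^5KMT/\Delta^2)$ bits in expectation.*

*Proof.* Fix $t$ and $j$. At each agent, the current segments that are too short to be reported form a suffix of length less than $\Delta^2/(36M^2\Lambda)$. By (3), these suffixes contribute at most $\Delta/2$ in absolute value over all agents.

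There are at most $M\Lambda$ other current segments. Their estimates are independent and unbiased, and they are exact when $\pi_I=1$. When $\pi_I<1$, (3) and the lower bound on $|I|$ give
$$\frac{x_I(j)^2}{\pi_I}\le\frac{3\Delta^2}{40M\Lambda^2},\qquad \frac{|x_I(j)|}{\pi_I}\le\frac{3\sqrt{72}\,\Delta}{120\Lambda^2}\le\frac{\Delta}{4\Lambda}.$$
Apply Bernstein's inequality with $V=3\Delta^2/(40\Lambda)$, $b=\Delta/(4\Lambda)$ and $x=\Delta/2$. The failure probability is at most $2e^{-\Lambda}=1/(KT^4)$. A union bound proves the first claim.

At most $T/2^l$ segments of length $2^l$ are ever created. Each of the at most $\Lambda$ lengths therefore causes at most $120M\Lambda^3T/\Delta^2$ reports in expectation. A report and its cancellation take $O(K\Lambda)$ bits. ∎

**Lemma 6.** *Condition on the history before a phase $r<r^\star$, and extend its scores to all $t\in[t_0,T]$.*

1. *For fixed $t$, $x\ge0$ and $s\ge1$, the probability that at least $s$ experts other than $\ell_t$ have lag at most $x$ is at most $(e^{x/A}-1)^s$.*
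2. *For a fixed expert $j^\star$ and any random time $t_1\in[t_0,T]$, possibly depending on $Z$,*
$$\mathbb E\sum_{t_0<v\le t_1}\big(h_v(j^\star)-h_v(\ell_{v-1})\big)\le2^rR.$$

*Proof.* The variables $E_j=\exp(-S_t(j)/A)$ are independent exponentials with rates $\lambda_j=\exp(\sum_{t_0<v\le t}h_v(j)/A)$. Let $\lambda=\sum_j\lambda_j$. Their minimum $y$ is exponential with rate $\lambda$, and $\mathbb P(\ell_t=j)=\lambda_j/\lambda$.

Given $\ell_t$ and $y$, the other differences $E_j-y$ are independent exponentials with rates $\lambda_j$. The event $D_t(j)\le x$ says that $E_j-y\le(e^{x/A}-1)y$, so it has conditional probability at most $\lambda_j(e^{x/A}-1)y$. A union bound over sets of $s$ experts gives $((e^{x/A}-1)\lambda y)^s/s!$. Since $\mathbb E(\lambda y)^s=s!$, part 1 follows.

For part 2, let $\Phi_t=\max_jS_t(j)$ and note that
$$\Phi_v-\Phi_{v-1}\ge h_v(\ell_{v-1}).\tag{4}$$
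Using $S_{t_1}(j^\star)\le\Phi_{t_1}$ and then (4), the sum in part 2 is at most
$$A\big(\max_jZ(j)-Z(j^\star)\big)+\sum_{t_0<v\le T}\big(\Phi_v-\Phi_{v-1}-h_v(\ell_{v-1})\big).$$
The first term has mean $A\ln K$. If $p$ is the law of $\ell_{v-1}$, the term indexed by $v$ has mean
$$A\ln\sum_jp(j)e^{h_v(j)/A}-\langle p,h_v\rangle\le\frac1{8A},$$
by Hoeffding's lemma. Finally, $A\ln K=2^rR/2$ and $T/(8A)\le R/2$. ∎

To separate estimation errors from the rest of the analysis, define an *ideal run* that uses the same coins. For $j\in L$, let $Y_v(j)$ be the sum of $h(j)-h(\ell)$ over the rounds of the current epoch up to $v$. In the ideal run, lists are not truncated, $\widehat D_v(j)$ is projected onto $[D_v(j)-U,D_v(j)+U]$, and $\widehat Y_v(j)$ is projected onto $[Y_v(j)-mW/4,Y_v(j)+mW/4]$. Its lists satisfy
$$\{j:D_v(j)\le5U\}\subseteq L_v\subseteq\{j:D_v(j)\le7U\}.\tag{5}$$

**Lemma 7.** *With probability at least $1-3T^{-2}$, no projection changes an estimate and no list in the ideal run has more than $\lceil2\Lambda\rceil$ members. On this event the actual and ideal runs coincide.*

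*Proof.* On the event of Lemma 5, every estimated lag is within $4\Delta\le U$ of the true lag.

Next, condition on the start of an epoch with $m\ge2$, and toss its sampling coins up to the deadline in advance. For fixed $v$ and $j$, the error $\widehat Y_v(j)-Y_v(j)$ is a sum of at most $mM$ independent centered terms. Each has magnitude at most $m$ and variance at most $m$. By Bernstein's inequality and (2), the error exceeds $mW/4$ in absolute value with probability at most
$$2\exp\Big(-\frac{W^2}{32M+8W/3}\Big)\le2e^{-\Lambda}.$$
A union bound over epochs, rounds and experts gives $T^{-2}$.

Finally, $e^{7U/A}-1<1/2$. By (5) and Lemma 6, a given list is too long with probability at most $2^{-2\Lambda}\le e^{-\Lambda}$. A union bound over phases and times gives at most $T^{-2}$. ∎

**Lemma 8.** *Consider an epoch of the ideal run.*

1. *In every round $v$, the surrogate followed outside the live block, or proposed by the baseline inside it, is the true leader $\ell_{v-1}$.*
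2. *If the epoch ends in an alarm after round $u$, there are an expert $j$ and a round $s$ of the epoch such that $j\in L\cup L_{v-1}$ for all $v\in[s,u]$, and*
$$\sum_{v=s}^u\big(h_v(j)-h_v(\ell_{v-1})\big)\ge mW/4.\tag{6}$$

*Proof.* At synchronization, every expert outside $L$ has lag greater than $5U$, by (5). Afterwards, as long as (A2) has not occurred, each such expert has lag greater than $U$. Hence $\ell_{v-1}\in L$ in every round of the epoch. This proves part 1 for $m=1$.

If $m\ge2$, then $\ell$ starts at least $mW$ ahead of every other member of $L$. As long as (A1) has not occurred, $Y_v(j)<3mW/4$ for all $j\in L$. Thus $\ell$ remains the leader, which completes part 1.

If the alarm is (A1), take the expert that caused it and let $s$ be the first round of the epoch. The sum in (6) is then $Y_u(j)\ge mW/4$.

If expert $j$ causes (A2), its lag has fallen from above $5U$ to at most $3U$. Let $u'<u$ be the last time at which the lag exceeded $5U$. Lags change by at most one per round, so $D_{u'+1}(j)>5U-1\ge4U$, and $s=u'+2$ is at most $u$. For $v\in[s,u]$ we have $D_{v-1}(j)\le5U$, so $j\in L_{v-1}$. By (4),
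$$h_v(j)-h_v(\ell_{v-1})\ge D_{v-1}(j)-D_v(j).$$
Summing over $v$ shows that the left side of (6) is at least $U\ge mW$. ∎

We now show that the alarms of one phase earn enough reward to pay for the whole of the next phase.

**Theorem 9.** *In the ideal run, the expected regret on the rewards $h_t$ against any fixed surrogate is at most $R+2$.*

*Proof.* Let $p_v$ be the distribution played by the server's Prod in a live round $v$. Define the *surplus* of an epoch as the sum of $\langle p_v,h_v\rangle-h_v(\ell_{v-1})$ over its live rounds. By Lemma 8, the expected reward of the protocol before phase $r^\star$ is that of the leaders plus the expected total surplus.

If an epoch has $n$ rounds, Lemma 3 shows that its surplus is at least $-2n/T$. Suppose it ends in an alarm, and take $(j,s)$ from Lemma 8. Apply the baseline bound to the live rounds before $s$, and the bound for challenger $(j,s)$ to the remaining live rounds. There are at most $M$ live rounds, so the surplus is at least
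$$\sum_{v\in[s,u]\text{ live}}\big(h_v(j)-h_v(\ell_{v-1})\big)-3\Lambda\sqrt M-\frac{2n}{T}.\tag{7}$$

Condition on all perturbations, tracker coins and sampling coins. These determine the phases, epochs, lists, leaders and pairs $(j,s)$, since the alarms do not use the live blocks. Each round of an epoch is still live with probability exactly $1/m$. By (6), (7) and (2), an epoch ending in an alarm has conditional expected surplus at least
$$\frac W4-3\Lambda\sqrt M-\frac{2n}T\ge\frac W8-\frac{2n}T.$$
The terms $2n/T$ sum to at most $2$ over the whole run.

Let $P_r$ be the probability that phase $r$ starts. Phase $r+1$ starts only after $Q$ alarms in phase $r$, and in that phase $QW/8\ge2^{r+1}R$. The expected total surplus is therefore at least $\sum_{r\ge1}P_r2^rR-2$.

By Lemma 6, the leaders of phase $r<r^\star$ contribute expected regret at most $P_r2^rR$. The same bound holds for phase $r^\star$, because Proposition 2 summed over the agents gives regret at most $\sqrt MR_0\le2^{r^\star}R$. The total expected regret is thus at most
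$$\sum_{r\ge0}P_r2^rR-\sum_{r\ge1}P_r2^rR+2=R+2.\qquad\blacksquare$$

**Theorem 10.** *The ideal run has $O(\Lambda^{9/2}\sqrt{T/M})$ epochs in expectation.*

*Proof.* Condition on the history before a phase. Let $\Gamma_t$ be the difference between the two highest scores at time $t$. By (5), a synchronization at time $t$ computes $\gamma=\min\{\Gamma_t,U\}$. Levels are powers of two between $1$ and $1/\theta$, so there are at most $\Lambda$ of them.

For a level $m$ and a multiple $t\in(t_0,T]$ of $mM$, call $(m,t)$ *close* if $\min\{\Gamma_t,U\}<2mW$. This event has probability at most $2m\theta$. The bound is trivial if $2mW>U$. Otherwise, Lemma 6 bounds the probability by $e^{2mW/A}-1\le4mW/A\le2m\theta$. The expected number of close pairs is therefore at most $2\Lambda\theta T/M$.

Mark an epoch if it ends in an alarm, if it is the last of the phase, or if the next epoch does not have a higher level. A marked epoch of neither of the first two kinds ends at its deadline $t$, and its pair $(m,t)$ is close. Distinct epochs give distinct pairs. Every unmarked epoch is followed by one of higher level, so there are at most $\Lambda$ epochs per marked epoch. The phase thus has at most
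$$\Lambda\big(Q+1+2\Lambda\theta T/M\big)=O\big(\Lambda^{7/2}\sqrt{T/M}\big)$$
epochs in expectation. Summing over the $r^\star\le\Lambda$ phases completes the proof. ∎

*Proof of Theorem 1.* First suppose $\theta>1$, so that $T=O(\Lambda^3M)$. Let the server choose the expert in every round. Agents forward their reward vectors, rounded down to multiples of $1/T$, with probability $p=\min\{1,2T\ln K/R^2\}$. The server uses exponential weights if $p=1$ and the label-efficient forecaster otherwise. By Proposition 2, the regret is at most $R+1$. The cost is $O(\Lambda T+\Lambda pKT)$, which is within the stated bound.

Now suppose $\theta\le1$, and run Algorithm 1. By Theorem 9 and Lemma 7, its expected regret on the surrogate rewards is at most $R+2+3/T\le R+3$. Following surrogate $j$ earns at least $h_t(j)$ in expectation. Lemma 4 therefore gives $\mathcal R(T)\le R+6$.

**Communication:** By Lemma 5, the tracker costs $O(\Lambda^7KMT/R^2)$ bits. Every other message holds $O(\Lambda)$ indices or rounded rewards, and so has $O(\Lambda^2)$ bits. An epoch uses $O(M)$ such messages for steps 1 and 2, $O(M)$ for its live block, and at most $M$ in expectation for samples.

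By Theorem 10, the event of Lemma 7 contributes $O(\Lambda^{13/2}\sqrt{MT})$ to the expected cost of these messages. Outside that event the actual run sends $O(MT\Lambda^2)$ such bits, since its lists are truncated. This adds only $O(\Lambda^2)$ to the expectation. ∎

## V. Lower Bound

**Theorem 11.** *Let $R_0\le R\le\sqrt{MT}/400$. Any protocol with regret at most $R$ on every input, even one with shared coins, sends $\Omega(\sqrt{MT})$ messages in expectation on some input. Its communication cost $B$ satisfies*
$$B=\Omega\Big(\sqrt{MT}+\frac{KMT}{R^2\ln T}\Big).$$

*Proof.* Let $n=\lfloor T/M\rfloor\ge T/(2M)$. In both constructions, the agents are active in cyclic order for $Mn$ rounds, and all later rewards are zero.

**The first term.** For each of the $n$ cycles, toss a fair coin $\xi\in\{0,1\}$. Throughout the cycle, expert $1$ earns $\xi$ and every other expert earns $1-\xi$. A sum of $n$ fair signs has mean absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. The best expert therefore earns at least $Mn/2+\sqrt{MT}/4$ in expectation.

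Define an agent's *default action* in a cycle as the action it would take if it received no message during that cycle before acting. This action depends only on the protocol's coins and on earlier cycles, so its expected reward is $1/2$. Departing from it requires a message and gains at most one. The expected number of messages is thus at least $\sqrt{MT}/4-R\ge\sqrt{MT}/5$.

**The second term.** If $K<16$, then $KMT/R^2=O(M)$ and the first term suffices. Assume $K\ge16$, and set
$$b=\lceil\sqrt n\rceil,\qquad \varepsilon=\frac{8Rb}{Mn}\le\frac{23R}{\sqrt{MT}}\le\frac1{16}.$$
For $x\in\{-1,1\}^n$, let $\sigma_u=x_1+\dots+x_u$. Let $\tau$ be the first $u$ with $|\sigma_u|=b$, or $n$ if there is none, and put $\varphi(x)=\sigma_\tau/b\in[-1,1]$. For uniform $x$, optional stopping gives
$$\mathbb E\varphi=0,\qquad \mathbb E[\sigma_n\sigma_\tau]=\mathbb E\sigma_\tau^2=\mathbb E\tau.$$
If $\rho$ is the probability of reaching $\pm b$, then $\mathbb E\tau\ge\max\{b^2\rho,\,n(1-\rho)\}\ge n/2$.

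For each agent $i$ and expert $j$, draw a string $V_{ij}\in\{-1,1\}^n$. In the agent's $u$-th round, expert $j$ earns $(1+V_{ij}(u))/2$. Under $\mathbb P_0$, all strings are independent and uniform. For $j\in[K]$, define $\mathbb P_j$ by
$$\frac{d\mathbb P_j}{d\mathbb P_0}=\prod_{i=1}^M\big(1+\varepsilon\varphi(V_{ij})\big).$$

*Low regret identifies $j$.* Under $\mathbb P_j$, expert $j$ earns at least $Mn/2+\varepsilon Mn/(4b)=Mn/2+2R$ in expectation. Given all earlier rounds, the next sign of any other expert has mean zero. After $u$ signs of $V_{ij}$ have been revealed, the next has conditional mean
$$\mathbf 1\{u<\tau\}\frac{\varepsilon/b}{1+\varepsilon\sigma_u/b}\le\frac{2\varepsilon}b.$$
Let $t^\star$ be uniform on $[Mn]$ and independent of everything else, and put $p_j=\mathbb P_j(a_{t^\star}=j)$. The protocol earns at most $Mn/2+\varepsilon Mnp_j/b=Mn/2+8Rp_j$ in expectation. Regret at most $R$ therefore forces $p_j\ge1/8$.

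*Identifying $j$ requires information.* Let $\omega$ consist of $t^\star$ and all coins of the protocol. Let $\Pi$ consist of $a_{t^\star}$ and the ordered list of messages. Each message is recorded with its round, its endpoints, and whether it precedes the selection. Let $\nu_j$ be the law of $(\omega,\Pi)$ under $\mathbb P_j$. The probabilities $\mathbb P_0(a_{t^\star}=j)$ sum to one, so
$$\frac1K\sum_{j=1}^K\mathrm{TV}(\nu_0,\nu_j)\ge\frac18-\frac1K\ge\frac1{16}.\tag{8}$$

Given $\omega$, an agent's messages, silences and actions depend only on its own strings and on the messages it receives. The inputs that produce a given $\Pi$ therefore form a product set over the agents. Under $\mathbb P_0$, the agents' inputs thus remain independent given $(\omega,\Pi)$. With $\mu_{ij}=\mathbb E_0[\varphi(V_{ij})\mid\omega,\Pi]$, we obtain
$$\frac{d\nu_j}{d\nu_0}=\prod_i(1+\varepsilon\mu_{ij}).$$
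Since $\mathbb E_0\mu_{ij}=0$ and $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(\nu_0\|\nu_j)\le\varepsilon^2\sum_i\mathbb E_0\mu_{ij}^2.$$

All information quantities below are taken under $\mathbb P_0$. Pinsker's inequality gives $\mathbb E_0\mu_{ij}^2\le2I(V_{ij};\omega,\Pi)$. The strings are independent of each other and of $\omega$, so
$$\sum_{i,j}I(V_{ij};\omega,\Pi)\le I(V;\Pi\mid\omega)\le H(\Pi\mid\omega).$$
By Pinsker's inequality and concavity of the square root, the left side of (8) is at most $\varepsilon\sqrt{H(\Pi\mid\omega)/K}$. Hence $H(\Pi\mid\omega)\ge K/(256\varepsilon^2)$.

The list of messages has a prefix-free encoding that uses $O(\ln T)$ bits per transmitted bit and one end marker. Since $B\ge\sqrt{MT}/5\ge2/5$, it follows that $H(\Pi\mid\omega)\le O(B\ln T)+\ln K$. Finally, $\ln K\le K/2\le K/(512\varepsilon^2)$. Thus $B\ln T=\Omega(K/\varepsilon^2)=\Omega(KMT/R^2)$. ∎

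## VI. Application to Online Classification

Suppose now that the active agent sees a point $x_t$, predicts a binary label, and then sees the true label. A correct prediction earns one. Regret is measured against a possibly infinite class $\mathcal F$ of Littlestone dimension $d\ge1$. Even a centralized learner has regret $\Omega(\sqrt{dT})$ [19].

We use two known facts. The standard optimal algorithm (SOA) is deterministic and makes at most $d$ mistakes on any sequence labeled by a member of $\mathcal F$ [18]. For a set $J$ of positions, let $\mathrm{SOA}_J$ be the SOA trained on its own predictions, flipped at the positions in $J$; it predicts $0$ if these labels become inconsistent with $\mathcal F$. For every $f\in\mathcal F$ and every sequence of points, some $J$ with $|J|\le d$ makes the training labels equal to those of $f$ [19].

This construction has about $T^d$ experts. We reduce their number by building it on a small shared sample.

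**Corollary 12.** *Let $\kappa=\ln(T+1)$ and $T\ge4dM^2\kappa^2$. There is a protocol with regret $O(\sqrt{dT\ln(Md\kappa)})$ that transmits $O(dM^2\kappa)$ points and, for fixed $d$, $\widetilde O(\sqrt{MT}+M^{d+1})$ bits in expectation.*

*Proof.* After each round, broadcast $x_t$ with probability $p=Md\kappa/T$, stopping after $N=\lceil6pT\rceil$ broadcasts. For each $J\subseteq[N]$ with $|J|\le d$, let $G_J$ be the predictor $\mathrm{SOA}_J$ trained on the points broadcast so far. There are $K\le(N+1)^d$ such predictors.

Fix a best $f\in\mathcal F$, and let $J$ reproduce its labels on the broadcast points. Let $F$ be the number of rounds in which $G_J(x_t)\ne f(x_t)$. Without the cap $N$, each such point is broadcast with probability $p$ and then counts as an SOA mistake, so $\mathbb EF\le d/p$. By Chernoff's bound, the cap is exceeded with probability at most $2^{-6pT}\le1/T$. With the cap, we therefore have $\mathbb EF\le d/p+1$.

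Each agent now corrects every $G_J$ locally. It builds the experts of [19] on its own points. There are at most $(T+1)^d$ of them, and one agrees with $f$ on all these points. The agent follows local expert $e$ with probability proportional to $\prod(1+\beta z_{t,e})$, where the product runs over its past rounds. Here $z_{t,e}$ is the reward of $e$ minus that of $G_J$, and $\beta=M\kappa\sqrt{d/T}\le1/2$.

The logarithm of the total weight grows by at most $\beta$ times the agent's expected gain over $G_J$. Compare this with the weight of the expert that agrees with $f$, using $\ln(1+y)\ge y-y^2$, and sum over the agents. The corrected predictor has regret at most $\beta F+Md\kappa/\beta$ against $f$. The mean of this bound is at most $2\sqrt{dT}+1$.

Given the broadcast coins, the success probabilities of the $K$ corrected predictors form a fixed sequence of reward vectors. Applying Theorem 1 to this sequence with $R=R_0$ completes the proof. ∎

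The first construction in Theorem 11 can be run on any point where two members of $\mathcal F$ disagree. Regret at most $\sqrt{MT}/8$ therefore needs $\Omega(\sqrt{MT})$ messages. For fixed $d$ and $T\ge M^{2d+1}$, Corollary 12 matches this count up to logarithmic factors.

## VII. Conclusion

We showed that regret $R$ in the distributed experts problem costs $\widetilde\Theta(\sqrt{MT}+KMT/R^2)$ bits, for $R_0+6\le R\le\sqrt{MT}/400$. The first term pays for reacting to short trends that no single agent can see. The second pays for finding one good expert among $K$.

Our guarantees hold in expectation against an oblivious adversary, and the logarithmic factors are not optimized. The lower bound does not cover the window between $\sqrt{MT}/400$ and $\sqrt{(MT/2)\ln K}$, at whose upper end no communication is needed. We have also not determined whether the term $M^{d+1}$ in Corollary 12 can be reduced.
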